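# A Sharp Speed Threshold for Barometer-Aided Attitude Estimation Without Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barometer-aided attitude observers are known to converge when the vehicle keeps accelerating in sufficiently many directions. Hover and straight flight violate this condition, and the Riccati matrix that generates the gain may then grow without bound.

This paper analyzes the one-stage observer of Nyoba Tchonkeu, Berkane and Hamel with no excitation assumption. Measurements are exact, initial errors are small, and the weights have the form used by its authors. These weights turn out to define a speed $W_0$. Consider flights with fixed bounds on the speed and on the total variation of the eastward velocity, and with sufficiently small acceleration. The observer is uniformly stable, with error $O(1/t)$, if the eastward velocity ranges over an interval of fixed length smaller than
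$$
\frac{3\pi+7\arccos(1/7)}{2\sqrt2}\,W_0\approx6.865\,W_0 .
$$
The constant is sharp. Above it, a monotone and arbitrarily gentle change of speed can amplify arbitrarily small errors to a fixed size.

If the total variation is unrestricted, stability holds below $5.47\,W_0$. Both sufficient conditions extend, with modified constants, to an explicit range of larger accelerations. The exact asymptotic attitude error in unaccelerated flight is also obtained.

## I. Introduction

An accelerometer cannot separate gravity from the acceleration of the vehicle that carries it, so attitude estimation in flight relies on an aiding sensor. Nyoba Tchonkeu, Berkane and Hamel [1], [2] showed that a barometer can play this role. Their two-stage observer converges almost globally when the specific force is persistently exciting (PE) in three dimensions. Their one-stage observer, a Riccati observer on $\mathrm{SO}(3)\times\mathbb R^2$, converges locally when the horizontal acceleration is PE. Neither condition holds in hover, in cruise, or on a straight leg. It is therefore natural to ask what the observers do on such flights.

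Existing theory does not answer this question. Related designs based on a Pitot tube [3] or on scalar measurements [4], [5] also rely on observability or excitation. Convergence proofs for Riccati observers [6] and extended Kalman filters [7]–[10] assume uniform observability or detectability, or assume directly that the Riccati matrix is bounded. In hover this matrix grows linearly in time. Two qualitative warnings are well known. Linearizing at the estimate can make a filter gain information along unobservable directions [11], and poorly excited adaptive systems can burst [12].

The starting point of this paper is that a tilt error which is invisible to first order still changes the predicted altitude to second order. The one-stage observer linearizes at its own estimate, so it responds to this signal: its error excites it. Its gain grows while its error shrinks, and the product of the two obeys a scale-invariant system driven by the velocity of the vehicle.

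The analysis of this system yields three results, for exact measurements and small initial errors.

1. Under explicit bounds on the acceleration and on the range of the eastward velocity, the observer converges at rate $O(1/t)$, uniformly over flights of bounded speed (Theorem 1).
2. In unaccelerated flight, the attitude error multiplied by $t$ converges. For almost every direction of initial error, the limit is an explicit nonzero constant (Theorem 2).
3. Above a speed threshold set by the weights, arbitrarily gentle flights destabilize the observer (Theorem 3). For small accelerations and bounded total variation, this threshold matches that of Theorem 1 (Corollary 1).

Thus the PE hypothesis of the local result in [1] can be replaced by bounds on the motion, at the price of a slower rate that no estimator can avoid. The splitting of the Riccati matrix used below is borrowed from bias-separated filtering and adaptive observers [13], [14]. To our knowledge, the convergence result, the asymptotic law and the threshold are new.

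Section II introduces the notation and the threshold constants. Section III describes the observer and the admissible flights. Section IV presents the results, Section V evaluates them for the tuning of [1], and Section VI concludes. The proofs are in the appendices.

## II. Preliminary Material

The canonical basis of $\mathbb R^3$ is $(\mathrm e_1,\mathrm e_2,\mathrm e_3)$, and $|\cdot|$ is the Euclidean or operator norm. We write $a^\times b=a\times b$, and $\Pi_m=I_3-mm^\top$ for a unit vector $m$. The letters $c,C$ denote positive constants that may change from line to line.

For $1\le\Gamma<2$ and $M\ge M_\Gamma:=\sqrt{2/(4-\Gamma)}$, let
$$
k_\Gamma(M)=\tfrac12(8-\Gamma)M-2\sqrt{(4-\Gamma)M^2-2}.
$$
This is the smaller of the two positive roots $k$ of
$$
\big(k+\tfrac12\Gamma M\big)^2=8(kM-1).\tag{1}
$$
The roots are distinct for $M>M_\Gamma$. The function $k_\Gamma$ is convex and $k_\Gamma(3)<1$, so $\{k_\Gamma<1\}$ is a nonempty interval. Define
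$$
\Lambda(\Gamma)=\int_{M_\Gamma}^\infty\frac{dM}{Mk_\Gamma(M)},\qquad
\Lambda_\circ(\Gamma)=\int_{\{k_\Gamma<1\}}\frac{dM}{Mk_\Gamma(M)} .\tag{2}
$$
For $\Gamma=1$, the second integral runs between $14\pm4\sqrt{10}$, and a primitive is
$$
\frac1{2\sqrt2}\Big(7\arctan\frac M{4\sqrt2}+7\arctan\frac y7-\arctan y\Big),\qquad y=\sqrt{\tfrac32M^2-1}.
$$
Hence
$$
\Lambda(1)=\frac{3\pi+7\arccos(1/7)}{2\sqrt2}=6.864\ldots,\qquad\Lambda_\circ(1)=5.474\ldots\tag{3}
$$

## III. Problem Description

Let $R\in\mathrm{SO}(3)$ be the attitude, $v$ the inertial velocity, and $h$ the vertical coordinate, with $\mathrm e_3$ pointing down. The model of [1] is
$$
\dot h=\mathrm e_3^\top v,\qquad\dot v=Ra+g\mathrm e_3,\qquad\dot R=R\omega^\times .\tag{4}
$$
The measurements are $a$, $\omega$, $h$ and $m_{\mathcal B}=R^\top m$. The known unit vector $m$ is not vertical. We choose the horizontal axes so that $m=(\kappa,0,m_3)^\top$ with $\kappa>0$. Then $v_E:=\mathrm e_2^\top v$ is the velocity toward magnetic east.

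The one-stage observer of [1] is
$$
\begin{gathered}
\dot{\hat h}=\hat v_h+\delta_1,\qquad
\dot{\hat v}_h=g+\mathrm e_3^\top\hat Ra+\delta_2,\qquad
\dot{\hat R}=\hat R\omega^\times+\delta_3^\times\hat R,\\
(\delta_1,\delta_2,\delta_3)=PH^\top Q^{-1}y,\qquad y=(h-\hat h,\ m-\hat Rm_{\mathcal B}),
\end{gathered}\tag{5}
$$
where $P(0)>0$ and
$$
\begin{gathered}
\dot P=AP+PA^\top-PH^\top Q^{-1}HP+S,\\
A=\begin{bmatrix}0&1&0\\0&0&-\mathrm e_3^\top(\hat Ra)^\times\\0&0&0_{3\times3}\end{bmatrix},\qquad
H=\begin{bmatrix}1&0&0\\0&0&-m^\times\end{bmatrix}.
\end{gathered}\tag{6}
$$
Throughout, the weights are constant, positive definite, and of the form used in the simulations and flight test of [1]:
$$
S=\operatorname{diag}(s_h,s_v,s_\lambda I_3),\qquad Q=\operatorname{diag}(Q_b,Q_m).\tag{7}
$$

Near the identity, the attitude error factors uniquely as
$$
\tilde R:=R\hat R^\top=\exp(\theta m^\times)\exp(\ell^\times),\qquad\ell\perp m .
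$$
The magnetometer sees $\ell$ but not $\theta$. Identifying $m^\perp$ with $\mathbb R^2$, the estimation error is
$$
x=(\xi,\theta)\in\mathbb R^5,\qquad\xi=(h-\hat h,\ \mathrm e_3^\top v-\hat v_h,\ \ell)\in\mathbb R^4 .
$$
Since $\hat Ra=\tilde R^\top(\dot v-g\mathrm e_3)$, the dynamics of $(x,P)$ depend on the motion only through $\dot v$.

A *flight* is a $C^1$ function $v:[0,\infty)\to\mathbb R^3$. For $L\in(0,\infty]$, let $\mathcal F(\bar a,\bar v,W,L)$ be the class of flights with
$$
|\dot v|\le\bar a,\qquad|v|\le\bar v,\qquad\sup v_E-\inf v_E\le W,\qquad\int_0^\infty|\dot v_E|\,dt\le L .
$$
The observer is *uniformly stable* on a class if, for fixed $P(0)$, the supremum of $|x(t)|$ over all times and all flights of the class tends to zero with $x(0)$. The objective is to decide when this holds and how fast the error decays. The answer involves the quantities
$$
r=s_v+|Q_m|\bar a^2,\qquad\chi=\frac{\bar a}{g\kappa},\qquad
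\Gamma=\sqrt{(1+\chi^2)\frac r{s_v}},\qquad
W_{\bar a}=\frac1\kappa\sqrt{\frac r{s_\lambda}} .\tag{8}
$$
For $\bar a=0$, these give $\Gamma=1$ and $W_0=\kappa^{-1}\sqrt{s_v/s_\lambda}$.

## IV. Stability Analysis Without Excitation

### A. Error Dynamics

The output is $y=Hx+O(|\ell|^2)$. The equation $\dot{\tilde R}=-\tilde R\delta_3^\times$ gives $\dot\ell+\dot\theta m=-\delta_3+O(|\ell||\delta_3|)$.

Let $b=(\mathrm e_3\times m)^\top\hat Ra$ be the entry of $A$ that couples $\theta$ to the vertical velocity. Let $N=\mathrm e_3^\top\big(\tilde R-I_3-(\ell+\theta m)^\times\big)\hat Ra$ be the linearization error in that row. With $\gamma=g\kappa^2-\mathrm e_3^\top\Pi_m\dot v$, Taylor expansion gives
$$
b=\kappa\dot v_E-\gamma\theta+O(|\ell|+|x|^2),\qquad
N=\tfrac12\gamma\theta^2+O(|\ell||x|+|x|^3).
$$

We now normalize. Time is measured in the unit $t_u=\big(\sqrt r/(g\kappa^2s_\lambda)\big)^{2/3}$. The altitude, velocity and angle errors are divided by $-t_u\sqrt{rt_u}$, $-\sqrt{rt_u}$ and $\sqrt{s_\lambda t_u}$, respectively. All matrices are transformed accordingly and keep their names. The theorems are stated in physical units, while the lemmas and proofs use the normalized ones.

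Let $\iota=(0,1,0,0)^\top$ and $H^\top Q^{-1}H=\mathcal G=\operatorname{diag}(G,0)$. Write $\|\xi\|^2=\xi^\top G\xi$. This seminorm controls every component of $\xi$ except the second. The error obeys
$$
\dot x=(A-P\mathcal G)x+\begin{bmatrix}N\iota\\0\end{bmatrix}+\rho,\qquad
A=\begin{bmatrix}A_1&b\iota\\0&0\end{bmatrix},\qquad
|\rho|\le C|PH^\top|\,\|\xi\|^2 .\tag{9}
$$
Here $A_1=A_0+\iota\alpha^\top G$, the only nonzero entry of $A_0$ is $(A_0)_{12}=1$, and $\alpha=O(|\dot v|+|x|)$. Also $S=\operatorname{diag}(S_1,1)$, where $S_1$ is diagonal with second entry $\sigma=s_v/r$. With $w=-v_E/W_{\bar a}$ and $\psi=-\mathrm e_3^\top\Pi_mv/(g\kappa^2t_u)$,
$$
\begin{aligned}
b&=\dot w+(1+\dot\psi)\theta+O(|\ell|+|x|^2),\\
N&=-\tfrac12(1+\dot\psi)\theta^2+O(|\ell||x|+|x|^3).
\end{aligned}\tag{10}
$$
These formulas hold for any $r>0$. The choice (8), together with $|\dot v|\le\bar a$ and $|v|\le\bar v$, gives in addition
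$$
|\psi|\le C,\qquad|\dot\psi|\le\chi,\qquad\|\alpha\|^2+\sigma\le1+O(|x|),\qquad\Gamma^2=(1+\chi^2)/\sigma .\tag{11}
$$

To isolate the growing part of $P$, write
$$
P=\begin{bmatrix}\Sigma+puu^\top&pu\\pu^\top&p\end{bmatrix},\qquad z=\xi-u\theta,\qquad F=A_1-\Sigma G .
$$
Substitution into (6) and (9), with $\rho=(\rho_\xi,\rho_\theta)$, yields the exact equations
$$\dot p=1-p^2\|u\|^2,\tag{12a}$$
$$\dot u=Fu+b\iota-u/p,\tag{12b}$$
$$\dot\Sigma=A_1\Sigma+\Sigma A_1^\top-\Sigma G\Sigma+S_1+uu^\top,\tag{12c}$$
$$\dot\theta=-p\,u^\top G(u\theta+z)+\rho_\theta,\tag{12d}$$
$$\dot z=Fz+N\iota+u\theta/p+\rho_\xi-u\rho_\theta .\tag{12e}$$

From now on, constants may depend on $g$, $m$, the weights, the parameters of the class of flights, and bounds on $P(0)$ and $P(0)^{-1}$. They do not depend on the particular flight.

**Lemma 1.** *Assume $|\dot v|\le\bar a$. Along every solution, $cI_4\le\Sigma\le CI_4$, $|u|\le C$ and $p\ge c$. The system $\dot X=FX$ is uniformly exponentially stable. Moreover, $|u(t)|$ is bounded by a function of $p(t)$ that tends to zero as $p(t)\to\infty$.*

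*Proof.* See Appendix A. ∎

Thus only the scalar $p$ can be large, and (9) gives
$$
|\rho|\le C\|\xi\|^2(1+p\|u\|).\tag{13}
$$

### B. Reduction to Scalar Inequalities

Define
$$
V=x^\top P^{-1}x=z^\top\Sigma^{-1}z+\theta^2/p,\qquad\mu=\sqrt{p^3V}.
$$
The variable $\mu$ is essentially $p|\theta|$, the product of the gain and the error. By Lemma 1,
$$
|x|\le C\sqrt{pV}=C\mu/p=C(\mu V)^{1/3}.\tag{14}
$$
For an interval $[t_1,t_2]$, let $\Delta$ denote the increment over it, and put
$$
T=\int_{t_1}^{t_2}\frac{dt}p,\qquad J=\int_{t_1}^{t_2}p\|u\|^2dt .
$$
We call $T+J$ the *size* of the interval.

**Lemma 2.** *Assume $|\dot v|\le\bar a$ and $|v|\le\bar v$. Fix $\bar\mu$, and suppose that $\mu\le\bar\mu$ and $V\le\varepsilon$ on $[0,t^*]$.*

*(a) There are $C,\mu_1,\eta_1>0$ such that, for small $\varepsilon$, one has $|z|\le C/p^2$ on $[0,t^*]$, and $\dot V\le-\eta_1V/p$ whenever $\mu\le\mu_1$.*

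*(b) For each $\mu_0>0$ there is $K$ such that the following holds for each $d\in(0,1]$, provided $\varepsilon$ is small enough in terms of $\mu_0$ and $d$. Let $[t_1,t_2]\subset[0,t^*]$ have size at most $d$, with $\mu\ge\mu_0$ throughout. Then $\theta$ has a constant sign $\varsigma$, and the increments of $\log V$, $\log\mu$ and $w$ are at most $Kd$ in absolute value. With $\mu=\mu(t_1)$,*
$$\Delta\log V\le-T-J+\Gamma\mu\sqrt{JT}+Kd^2,\tag{15a}$$
$$\Delta\log\mu\le T-2J+\tfrac12\Gamma\mu\sqrt{JT}+Kd^2,\tag{15b}$$
$$|\varsigma\Delta w+\mu T|\le\sqrt{JT}+Kd^2 .\tag{15c}$$

*Proof.* See Appendix B. ∎

Part (a) is the usual Lyapunov argument, which works only while $\mu$ is small. Part (b) shows that making $\mu$ large requires a change of eastward velocity. The threshold is the smallest change that can send $\mu$ to infinity.

### C. Convergence Below the Threshold

**Theorem 1.** *Consider the observer (5)–(7). Let $\bar a\ge0$ be such that $\Gamma<2$, and let $\bar v<\infty$. Assume either*

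*(i) $W<\Lambda_\circ(\Gamma)W_{\bar a}$ and $L=\infty$, or*

*(ii) $W<\Lambda(\Gamma)W_{\bar a}$ and $L<\infty$.*

*Then there are $C,\epsilon_0>0$ such that, for every flight in $\mathcal F(\bar a,\bar v,W,L)$ and every initial error with $|x(0)|\le\epsilon_0$,*
$$
|x(t)|\le C\min\big\{|x(0)|^{2/3},\,1/t\big\},\qquad t>0 .\tag{16}
$$
*The constants are uniform for $P(0)$ in a compact set of positive definite matrices.*

*Proof.* See Appendix C. ∎

The flight may alternate arbitrarily between excited and unexcited phases. No estimator has a better worst-case rate when $\bar a,W>0$ and $\bar v,L\ge W$. To see this, fix a large $t_1$ and consider the two flights from rest with $\dot v=\pm W\mathrm e_2/(2t_1)$ on $[0,t_1]$. Their specific forces differ by a rotation about $m$ through the angle $2\arctan\big(W/(2g\kappa t_1)\big)$. If their attitudes differ by the same rotation, all measurements coincide up to time $t_1$.

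### D. Unaccelerated Flight

**Theorem 2.** *Consider the observer (5)–(7) on a flight with $\dot v(t)=0$ for all large $t$. For every sufficiently small initial error, $\xi(t)=O(t^{-2})$, and $t\,\theta(t)$ converges to one of*
$$
0,\qquad\pm\frac{\sqrt6\,W_0}{g\kappa}.
$$
*Moreover, there is a nonzero linear form $\mathcal L$ on $\mathbb R^5$ with the following property. If $\mathcal L(x^0)\ne0$ and $x(0)=\epsilon x^0$ with $\epsilon>0$ small enough, then the limit is nonzero and has the sign of $\mathcal L(x^0)$.*

*Proof.* See Appendix D. ∎

The size of the nonzero limit does not depend on the initial error, on $P(0)$, or on the measurement weights. The two-stage observer of [1] behaves differently. In unaccelerated flight, its first stage never corrects a tilt error $R^\top n$ with $n\perp\mathrm e_3$ and zero altitude and velocity errors, because this error produces no innovation.

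### E. Instability Above the Threshold

**Theorem 3.** *Consider the observer (5)–(7), with any $P(0)>0$. Let $W>\Lambda(1)W_0$ and $\bar a>0$. There is $\theta_*>0$ for which the following statements hold, with smooth flights satisfying $v=v_E\mathrm e_2$, $0\le v_E\le W$ and $|\dot v|\le\bar a$.*

*(a) There are arbitrarily small initial errors, each with a flight having nondecreasing $v_E$, for which $\theta$ reaches $\theta_*$.*

*(b) There is a single flight on which $\theta$ reaches $\theta_*$ from arbitrarily small initial errors. On this flight the zero error is unstable in the sense of Lyapunov.*

*Proof.* See Appendix E. ∎

The mechanism is visible in (10). To leading order, the vertical residual $b\theta+N$ equals $\theta(\dot w+\theta/2)$. It vanishes at the true attitude and also at $\theta=-2\dot w$, where the eastward acceleration appears reversed. The flight first hovers, so that the gain grows. It then accelerates so as to keep this second zero just ahead of the estimate, which follows it away from the truth.

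**Corollary 1.** *Let $W>0$, and let $\bar v,L\in[W,\infty)$. If $W<\Lambda(1)W_0$, the observer (5)–(7) is uniformly stable on $\mathcal F(\bar a,\bar v,W,L)$ for all sufficiently small $\bar a>0$. If $W>\Lambda(1)W_0$, it is uniformly stable on this class for no $\bar a>0$.*

*Proof.* By Fatou's lemma, $\liminf_{\bar a\to0}\Lambda(\Gamma)W_{\bar a}\ge\Lambda(1)W_0$. Apply Theorem 1(ii) and Theorem 3(a). ∎

For $L=\infty$, the same argument places the threshold between $\Lambda_\circ(1)W_0$ and $\Lambda(1)W_0$. Its exact value in that case is not determined here.

## V. Numerical Values and Tuning

The simulations of [1] use $s_v=0.1$, $s_\lambda=0.01$, $Q_m=4\cdot10^{-4}I_3$ and $\kappa=1/\sqrt2$. The table evaluates the formulas above for the continuous-time observer with these values. It does not report simulations.

| Quantity | Value |
|---|---|
| Speed scale $W_0$ | $4.47$ m/s |
| Guaranteed range for $L=\infty$, as $\bar a\to0$ | $24.5$ m/s |
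| Sharp threshold for $L<\infty$, as $\bar a\to0$ | $30.7$ m/s |
| Nonzero limit of $t\lvert\theta(t)\rvert$ in hover | $1.58$ rad·s |

The threshold is comparable to the speed changes of small aircraft. The condition $\Gamma<2$ holds at least up to $\bar a=9\ \mathrm{m/s^2}$, although the guaranteed range is then much smaller.

Since $\Gamma$ does not depend on $s_\lambda$, Theorem 1(i) gives a tuning rule. If $\Gamma<2$, any prescribed range $W$ is covered by choosing
$$
s_\lambda<r\left(\frac{\Lambda_\circ(\Gamma)}{\kappa W}\right)^2 .
$$
Theorem 2 gives the cost. The threshold and the asymptotic hover error are both proportional to $W_0$, so no choice of the weights (7) improves one without degrading the other.

## VI. Conclusion

The one-stage barometer-aided observer converges locally without excitation, under explicit bounds on the motion, even when its Riccati matrix is unbounded. For gentle flights of bounded total variation, uniform stability is lost when the range of the eastward velocity crosses $\Lambda(1)W_0$.

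The results concern exact measurements and small errors, and the instability is a failure of Lyapunov stability rather than a proof of divergence. The critical case $W=\Lambda(1)W_0$, the exact constant for unlimited total variation, and the effect of noise and biases remain open.

## Appendix A: Proof of Lemma 1

Since $|\hat Ra|\le g+\bar a$, the matrix $A$ is bounded whatever the error, and solutions exist for all time. The matrix $Y=P^{-1}$ satisfies
$$
\dot Y=-YA-A^\top Y+\mathcal G-YSY .
$$
Hence $\frac d{dt}\operatorname{tr}Y\le C+C\operatorname{tr}Y-c(\operatorname{tr}Y)^2$, so $Y\le CI_5$ and $p\ge c$. The upper blocks of $Y$ are $\Sigma^{-1}$ and $-\Sigma^{-1}u$. For the first assertion it therefore remains to prove $\Sigma\le CI_4$.

For $t\le1$ this follows from (6). For $t\ge1$, take a unit vector $\xi^0$ and put $\epsilon^2=\xi^{0\top}\Sigma(t)^{-1}\xi^0$. Solve $\dot X=(A+SY)X$ on $[t-1,t]$ with $X(t)=(\xi^0,0)$. Then
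$$
\tfrac d{ds}X^\top YX=X^\top\mathcal GX+X^\top YSYX .
$$
So $\mathcal GX$ and $\dot X-AX$ are $O(\epsilon)$ in $L^2(t-1,t)$.

The components $X_3,X_4,X_5$ therefore vary by $O(\epsilon)$. The first two are $O(\epsilon)$ in $L^2$ and the last vanishes at $t$, so all three are $O(\epsilon)$ uniformly. It follows that $X_2=\xi^0_2+O(\epsilon)$ and $X_1(s)=\xi^0_1+(s-t)\xi^0_2+O(\epsilon)$. As $X_1$ is $O(\epsilon)$ in $L^2$, we get $1=|\xi^0|\le C\epsilon$, as required.

Next, by (12c), any solution of $\dot X=FX+f$ in $\mathbb R^4$ satisfies
$$
\tfrac d{dt}X^\top\Sigma^{-1}X\le-\|X\|^2-X^\top\Sigma^{-1}S_1\Sigma^{-1}X+2X^\top\Sigma^{-1}f .\tag{17}
$$
Taking $f=0$ proves exponential stability.

Finally, suppose that $p(t)$ is large. Since $\dot p\le1$, we have $t\ge1$ and $p\ge p(t)-1$ on $[t-1,t]$. From $\frac d{dt}p^{-1}=\|u\|^2-p^{-2}$,
$$
\int_{t-1}^t\|u\|^2ds\le p(t)^{-1}+(p(t)-1)^{-2}.
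$$
By (12b), $u$ is uniformly Lipschitz, so $\|u\|$ is uniformly small on $[t-1,t]$. The first row of (12b) reads $\dot u_1=u_2+O(\|u\|)$. Thus the integrals of $u_2$ over all subintervals are small. Since $u_2$ is Lipschitz, it is small too. ∎

## Appendix B: Proof of Lemma 2

**Part (a).** By (6) and (9),
$$
\dot V=-\|\xi\|^2-x^\top YSYx+2x^\top Y\big((N\iota,0)+\rho\big).
$$
We have $cV/p\le|Yx|^2\le CV$, because $cI_5\le P\le CpI_5$. By (13), the term containing $\rho$ is at most $Cp\sqrt V\|\xi\|^2$. The factor $p\sqrt V=\mu^{2/3}V^{1/6}$ is small, so this term is absorbed by $-\|\xi\|^2$. Also $N^2\le C|x|^4\le C\mu^2V/p$. Young's inequality gives $\dot V\le-(c-C\mu^2)V/p$, which proves the second claim.

For the first claim, $\dot p\le1$ and $p\ge c$ give $p(t)\le p(s)(1+C(t-s))$ for $s\le t$. Therefore
$$
e^{-ct}+\int_0^te^{-c(t-s)}p(s)^{-j}ds\le Cp(t)^{-j},\qquad j=1,2 .\tag{18}
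$$
In (12e), the terms $N$ and $u\theta/p$ are $O(p^{-2})$. By (13), (14) and $\xi=u\theta+z$,
$$
|\rho|\le C\big(p^{-2}+\|u\|^2/p+p\sqrt V|z|\big).
$$
The last term is absorbed in (17). Hence $Z=(z^\top\Sigma^{-1}z)^{1/2}$ satisfies, almost everywhere,
$$
\dot Z\le-cZ+C\big(p^{-2}+\|u\|^2/p\big),\qquad\text{where}\quad\|u\|^2/p=p^{-3}+\tfrac12\tfrac d{dt}p^{-2}.
$$
Variation of constants, one integration by parts and (18) give $Z\le C/p^2$.

**Part (b).** Here the constants in $O(\cdot)$ may depend on $\mu_0$, and $o(1)$ tends to zero uniformly as $\varepsilon\to0$. All integrals are over $[t_1,t_2]$, and $p_1,\theta_1$ are the values at $t_1$.

*Orders of magnitude.* Since $p^3\ge\mu_0^2/\varepsilon$, both $1/p$ and $u$ are $o(1)$ by Lemma 1. By part (a),
$$
\mu^2=p^2\theta^2+O(1/p).\tag{19}
$$
So $\theta$ does not vanish, and $|\theta|$ is of order $1/p$. By (12a), $\Delta\log p=T-J$, and the same identity holds on subintervals. Thus $p=p_1e^{O(d)}$ and
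$$
\Delta t=p_1T(1+O(d)),\qquad\int\|u\|^2=\frac J{p_1}(1+O(d)).\tag{20}
$$
Moreover $\|\xi\|\le C(1+p\|u\|)/p^2=o(1/p)$. By (13),
$$
|\rho|=o(1)\,p^{-2}\big(p^{-1}+p\|u\|^2\big),\qquad\text{so}\quad\int|\rho|=o(p_1^{-2}).
$$
Equation (12d) now gives $|\dot\theta/\theta|\le C(p^{-1}+p\|u\|^2)$. Hence $\theta=\theta_1e^{O(d)}$.

*Increment of $\theta$.* By (10), $N=-\frac12(1+\dot\psi)\theta^2+o(p^{-2})$. By (11),
$$
\int(1+\dot\psi)^2\le(1+\chi^2)\Delta t+C .
$$
Apply (17) to $z$, and complete the square in the second component of $\Sigma^{-1}z$:
$$
\begin{aligned}
\int\|z\|^2&\le C|z(t_1)|^2+\frac1\sigma\int N^2+C\int|z|\big(|u\theta|/p+|\rho|\big)\\
&\le\tfrac14\Gamma^2\theta_1^4p_1\big(T(1+O(d))+o(1)\big).
\end{aligned}
$$
Divide (12d) by $\theta$ and integrate. The Cauchy–Schwarz inequality, with (19) and (20), gives
$$
\big|\Delta\log|\theta|+J\big|\le\tfrac12\Gamma\mu\sqrt{JT}+O(d^2)+o(1).\tag{21}
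$$

*Increment of $w$.* Put $f=\Sigma\iota-\alpha$. The second row of (12b) and the $(2,2)$ entry of (12c) read
$$
b=\dot u_2+f^\top Gu+u_2/p,\qquad\dot\Sigma_{22}=-\|f\|^2+\|\alpha\|^2+\sigma+u_2^2 .
$$
By (11), the second identity gives $\int\|f\|^2\le(1+o(1))\Delta t+C$. The first identity and (20) then give
$$
\Big|\int b\Big|\le\sqrt{JT}+O(d^2)+o(1).
$$
On the other hand, (10) and the boundedness of $\psi$ give
$$
\int b=\Delta w+\theta_1(\Delta t+\Delta\psi)+O(d^2)+o(1)=\Delta w+\varsigma\mu T+O(d^2)+o(1).
$$

By (19), $\log V=2\log|\theta|-\log p+o(1)$ and $\log\mu=\log|\theta|+\log p+o(1)$. Take $\varepsilon$ so small that all the $o(1)$ terms are at most $d^2$. Then (21) and the last two displays give (15) and the bounds on the increments. ∎

## Appendix C: Proof of Theorem 1

**Step 1: a barrier.** Put $\bar w=W/W_{\bar a}$. By (2), we can choose $M_\Gamma<M_0<M_1<\infty$, and a function $k$ equal to $k_\Gamma$ plus a small positive constant, with three properties:

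- $\int_{M_0}^{M_1}dM/(Mk(M))>\bar w$;
- on $[M_0,M_1]$, the function $k$ lies strictly between the roots of (1);
- in case (i), $\bar k:=\max_{[M_0,M_1]}k<1$.

By the second property, there is $\eta_0>0$ such that, for $M\in[M_0,M_1]$ and $T,J\ge0$,
$$
q:=2J-\big(k+\tfrac12\Gamma M\big)\sqrt{JT}+(kM-1)T\ge\eta_0(T+J).
$$
By the first, the solution of $M'=-k(M)M$, $M(0)=M_1$, maps $[0,\bar w]$ into $[M_0,M_1]$.

We use Lemma 2 with $\bar\mu=M_1$. A number $\mu_0<\min(\mu_1,M_0/4)$ is fixed in Step 4. Then $d$ is taken small, and then $\varepsilon$. The constant $K$ may increase from line to line, but does not depend on $d$.

Zero error is invariant, so assume $x(0)\ne0$. Take it small enough that $V(0)<\varepsilon$ and $\mu(0)\le\mu_0$. We work on the maximal interval on which $\mu\le M_1$ and $V\le\varepsilon$.

An *excursion* is the closure of a connected component of $\{t:\mu(t)>\mu_0\}$. On an excursion the sign $\varsigma$ is constant, and we define
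$$
D=M\big(\varsigma w-\inf_t\varsigma w\big)-\mu .
$$
On a subinterval of size at most $d$, we have $|\Delta D|\le Kd$. Taylor's formula, (15b) and (15c) give
$$
\begin{aligned}
\Delta D&\ge-kM\big(\sqrt{JT}-\mu T\big)-\mu\big(T-2J+\tfrac12\Gamma\mu\sqrt{JT}\big)-Kd^2\\
&=\mu q+D\big(\tfrac12\Gamma\mu-k\big)\sqrt{JT}-Kd^2 ,
\end{aligned}\tag{22}
$$
with all coefficients evaluated at the left endpoint.

**Step 2: the barrier is not reached.** Let $D_0=\frac14M_0\min(1,\eta_0/\bar k)$. If $0\le D\le2D_0$, then $\mu\ge M_0/2$. On an interval of size exactly $d$ that starts at such a point, (22) gives
$$
\Delta D\ge\tfrac14\eta_0M_0d-Kd^2>0 .
$$
Each excursion starts with $D\ge3D_0$. Suppose that $D$ reaches $D_0$ for a first time. For $Kd<D_0$, the excursion then contains an interval of size $d$ that ends at this time and starts with $D\in(D_0,2D_0]$. This contradicts $\Delta D>0$. Hence $D>D_0$ on every excursion, and $\mu\le M_1-D_0$ throughout.

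**Step 3: decay during an excursion.** Let $\tau(t)=\int_0^tds/p$. We claim that there are $n\in[0,1)$ and $\eta_2,C_2>0$, independent of $\mu_0$, such that
$$
\log\frac{V(t)}{V(t')}\le C_2+n\log\frac{\mu(t')}{\mu(t)}-2\eta_2\big(\tau(t)-\tau(t')\big)\tag{23}
$$
whenever $t'\le t$ lie in one excursion.

In case (i), take $n=0$. By (15a), (22) and $D>D_0$,
$$
\Delta(\log V-2\log D)\le-T-J+2k\sqrt{JT}+Kd^2\le-(1-\bar k)(T+J)+Kd^2 .
$$

In case (ii), first note that
$$
\mu\sqrt{JT}\le J+M_1|\Delta w|+Kd^2 .
$$
This is clear if $\sqrt{J/T}\ge\mu$. Otherwise it follows from (15c), since $\mu\sqrt{JT}-J=\sqrt{J/T}\,(\mu T-\sqrt{JT})$. Because $\Gamma<2$, there is $n\in(0,1)$ with $1+2n>\Gamma(1+n/2)$. By (15a) and (15b),
$$
\Delta(\log V+n\log\mu)\le-(1-n)T-\big(1+2n-\Gamma(1+\tfrac n2)\big)J+3M_1|\Delta w|+Kd^2 .
$$

In both cases, cut $[t',t]$ into intervals of size $d$ and one smaller remainder, and sum. For small $d$, the errors $Kd^2$ use at most half of the negative terms, and the remainder costs at most $1$. In case (i), use $D_0<D\le M_1$. In case (ii), use $\sum|\Delta w|\le L/W_{\bar a}$. This proves (23).

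**Step 4: conclusion.** Choose $\mu_0$ so that $\frac23\log(\mu_1/\mu_0)\ge C_2/\eta_2$. Put $\eta=\min(\eta_1,\eta_2)$ and $\Phi=\log V+\eta\tau$. By Lemma 2(a), wherever $\mu\le\mu_1$ we have $\dot\Phi\le0$ and $d\log\mu/d\tau\le3/2$.

Consider an excursion that starts at $t'$, so $\mu(t')=\mu_0$. As long as $\tau(t)-\tau(t')\le C_2/\eta_2$, we have $\mu\le\mu_1$, and hence $\Phi(t)\le\Phi(t')$. For the rest of the excursion, the same inequality follows from (23).

Integrating $\dot\Phi$ over the excursions and their complement gives $\Phi(t)\le\Phi(t')$ whenever $t\ge t'$ and $\mu(t')\le\mu_0$. In particular $V(t)\le V(0)<\varepsilon$. Together with Step 2, this shows that the maximal interval is $[0,\infty)$.

Applying (23) once more, to an excursion that contains $t'$, gives $\Phi(t)\le\Phi(t')+C$ for all $t'\le t$. Since $p=\mu^{2/3}V^{-1/3}$,
$$
t=\int_0^{\tau(t)}p\,d\tau'\le CV(t)^{-1/3}\int_0^{\tau(t)}e^{-\eta(\tau(t)-\tau')/3}d\tau'\le CV(t)^{-1/3}.
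$$
Thus $V(t)^{1/3}\le\min\{V(0)^{1/3},C/t\}$, and (14) gives (16). ∎

## Appendix D: Proof of Theorem 2

In this appendix and the next, we normalize with $r=s_v$, so that $\sigma=1$, and we write $\nu=p\theta$.

The pair $(A_0,G)$ is observable. Let $\Sigma_0>0$ solve
$$
A_0\Sigma_0+\Sigma_0A_0^\top-\Sigma_0G\Sigma_0+S_1=0 .
$$
Then $F_0=A_0-\Sigma_0G$ is Hurwitz. Put $n_0=\Sigma_0\iota$. Since $A_0^\top\iota=0$ and $S_1\iota=\iota$, this equation gives
$$
F_0n_0=-\iota,\qquad\|n_0\|=1 .\tag{24}
$$
Subtracting it from (12c) gives
$$
\tfrac d{dt}(\Sigma-\Sigma_0)=F(\Sigma-\Sigma_0)+(\Sigma-\Sigma_0)F_0^\top+O(|\alpha|+|u|^2).\tag{25}
$$

**The possible limits.** Move the time origin to an instant after which $\dot v=0$. By continuous dependence, the error at that instant is small and $P$ lies in a compact set. Theorem 1 and its proof therefore apply with $\bar a=W=0$. They give $|x|\le C/t$, $|x|\le C/p$ and $|z|\le C/p^2$. Below, $o(1)$ refers to $t\to\infty$ and is uniform in the small initial error.

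Since $b=O(|x|)$, equations (12b) and (18) give $u=o(1)$ and $u=O(1/p)$. Then $p\to\infty$ uniformly by (12a), and $F\to F_0$ by (25). It also follows that
$$
\xi=O(p^{-2}),\qquad\rho=O(p^{-4}),\qquad\dot p=O(1),\qquad\dot\nu=O(1/p).
$$
Consequently
$$
\tfrac d{dt}(pu)=F_0(pu)+\nu\iota+o(1),\qquad
\tfrac d{dt}(p^2z)=F_0(p^2z)-\tfrac12\nu^2\iota+o(1).
$$
By (24), $pu=\nu n_0+o(1)$ and $p^2z=-\frac12\nu^2n_0+o(1)$. Substituting into (12a) and (12d),
$$
\dot p=1-\nu^2+o(1),\qquad\frac{d\nu}{d\tau}=\nu-\tfrac32\nu^3+o(1).\tag{26}
$$
Here $\tau\to\infty$, because $p\le p(0)+t$.

Any level other than $0$ and $\pm\sqrt{2/3}$ can eventually be crossed by $\nu$ in only one direction. So the bounded function $\nu$ converges, and its limit $\nu_\infty$ is one of these three values. Then $p/t\to1-\nu_\infty^2>0$, and
$$
t\theta\to\frac{\nu_\infty}{1-\nu_\infty^2}\in\{0,\pm\sqrt6\}.
$$
The physical unit of $t\theta$ is $\sqrt{s_\lambda}\,t_u^{3/2}=W_0/(g\kappa)$. This proves the first assertion.

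**The limit is nonzero in almost every direction.** Along the zero-error solution, $b=0$ and $pu$ decays exponentially. The linearization of (12d) and (12e) is then an integrable perturbation of $\dot\theta=0$, $\dot z=Fz$. Its solutions $x^{\rm lin}$ are bounded, with $\xi^{\rm lin}\to0$ and $\theta^{\rm lin}$ convergent.

Let $\mathcal L(x^0)$ be this limit, as a function of the error at the original initial time. The solution with $(z,\theta)=(0,1)$ at a late time has a limit close to $1$. Transition matrices are invertible, so $\mathcal L\ne0$.

Take $\mathcal L(x^0)=1$; the negative case is identical. Put $B=3+\sup|x^{\rm lin}|$, and let $\delta\in(0,1)$. As long as $|x|\le B\epsilon$ and $t\le\delta/\epsilon$, equations (12) and (13) give successively
$$
|u|\le C(e^{-ct}+\epsilon),\qquad p|u|\le C,\qquad|\xi|\le C\epsilon(e^{-ct}+\epsilon),
$$
$$
|\dot\theta|\le C\epsilon(1+t)(e^{-ct}+\epsilon)^2,\qquad\dot p\ge1-C(1+t)^2(e^{-ct}+\epsilon)^2,
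$$
with constants independent of $\delta$ and $\epsilon$.

Fix $t_0$ large and $\delta$ small, and then let $\epsilon$ be small. By linearization, $|x|<B\epsilon$ on $[0,t_0]$ and $|\theta(t_0)-\epsilon|\le\epsilon/4$. On $[t_0,\delta/\epsilon]$, the estimates give $|\theta-\theta(t_0)|\le\epsilon/4$, $|x|\le2\epsilon$ and $\dot p\ge1/2$. They therefore remain valid up to $t=\delta/\epsilon$, where $\nu\ge\delta/5$.

This time tends to infinity as $\epsilon\to0$, and the remainder in (26) is uniform. So $\nu$ cannot fall below $\delta/5$ afterwards, and $\nu_\infty=\sqrt{2/3}$. ∎

## Appendix E: Proof of Theorem 3

Put $\nu_*=\sqrt{2/3}$ and $\zeta=p\theta^2$. Consider a vehicle at rest and a solution with $\nu\to\nu_*$. By Appendix D,
$$
\zeta\to0,\qquad U:=u/\theta\to n_0,\qquad E:=z/\theta^2\to-\tfrac12n_0,\qquad\Sigma\to\Sigma_0 .
$$
We construct a maneuver that starts at a late time $t_1$. Its parameters are chosen in this order: $\delta>0$ small, $M\ge10$ large, $\zeta_0>0$ small, and $t_1$ large.

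**Step 1: the maneuver.** Define
$$
\beta_1(\nu)=1-\tfrac12\sqrt{3-2/\max(\nu,\nu_*+\delta)^2}.
$$
Direct substitution shows that
$$
1+\nu^2\beta_1\big(\tfrac12-2\beta_1\big)=\nu k_1(\nu)(1-\beta_1)>0\qquad\text{for }\nu\ge\nu_*+\delta .\tag{27}
$$
For $0<\nu\le\nu_*+\delta$, the function $\beta_1$ is a constant larger than $1/4$. The left side of (27) is then at least its value at $\nu_*+\delta$.

Let $\beta=\beta_1(\nu)$ for $\zeta\le\zeta_0/2$ and $\beta=2/5$ for $\zeta\ge\zeta_0$, with linear interpolation in $\log\zeta$ between them. For $t\ge t_1$, set
$$
\dot w=-(1-\beta)\theta .
$$
Solving the resulting closed system defines a function $w(t)$, and hence a flight along $\mathrm e_2$. Its eastward velocity is nondecreasing, and $\psi$ is constant.

**Step 2: the slow dynamics.** Suppose that $\nu\ge1/2$, $\zeta\le2\zeta_0$ and $|U|+|E|\le B$. Then $\theta=\zeta/\nu$ and $1/p=\zeta/\nu^2$ are $O(\zeta)$. Also $\xi=\theta^2(U+E)$, and (13) gives $\rho=O(\zeta\theta^3)$. By (12a) and (12d),
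$$
\dot p/p=\zeta\big(\nu^{-2}-\|U\|^2\big),\qquad
\dot\theta/\theta=-\zeta\,U^\top G(U+E)+O(\zeta^2).
$$
The function $\beta$ is Lipschitz in $(\log\nu,\log\zeta)$, uniformly in $\zeta_0$, so $\dot\beta=O(\zeta)$. By (25), $F-F_0=O(\zeta_0)$. Hence (10), (12b) and (12e) give
$$
\dot U=F_0U+\beta\iota+O(\zeta_0),\qquad\dot E=F_0E-\tfrac12\iota+O(\zeta_0).
$$
By (24),
$$
|U-\beta n_0|+|E+\tfrac12n_0|\le C_0e^{-c(t-t_1)}+O(\zeta_0),
$$
where $C_0$ does not depend on $B$. With $B$ fixed large and $\zeta_0$ small, the bound $|U|+|E|\le B$ is therefore never attained.

The exponential term falls below $\zeta_0$ after a delay independent of $t_1$. During this delay, the changes in $\log\theta$, $\log\nu$ and $w$ tend to zero as $t_1\to\infty$, because their rates are $O(\zeta)$ and $\zeta(t_1)\to0$. Afterwards, in the time variable $ds=\zeta\,dt$,
$$
\begin{aligned}
(\log\theta)'&=\beta(\tfrac12-\beta)+O(\zeta_0),\\
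(\log\nu)'&=\nu^{-2}+\beta(\tfrac12-2\beta)+O(\zeta_0),\\
w'&=-(1-\beta)/\nu .
\end{aligned}\tag{28}
$$
Recall that $\zeta=\nu\theta$. The next step also verifies the assumed bounds on $\nu$ and $\zeta$.

**Step 3: the speed used.** The maneuver has three stages.

*First stage.* By (27) and (28), $\nu$ increases from within $\delta$ of $\nu_*$ to $M$ in a bounded $s$-time. For late $t_1$, the variable $\zeta$ therefore stays below $\zeta_0/2$. The decrease of $w$ is at most
$$
\int_{\nu_*-\delta}^M\frac{(1-\beta_1)\,d\nu}{1+\nu^2\beta_1(\frac12-2\beta_1)}+O(\zeta_0)\le2\delta+\Lambda(1)+O(\zeta_0).
$$
Here we used (2), (27), and the inequality $\nu k_1(\nu)\ge1$, which follows from (1).

*Second stage.* While $\nu\ge M$ and $\zeta\le\zeta_0/2$, we have $\beta\in[1/8,1/7]$. Both logarithmic derivatives in (28) then exceed $1/50$. So $\zeta$ reaches $\zeta_0/2$, and $w$ decreases by at most $\int ds/\nu\le50/M$.

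*Third stage.* Continue until $\theta=\bar\theta:=\zeta_0/(2M)$. While $\zeta\ge\zeta_0/2$ and $\theta\le\bar\theta$, we have $\nu\ge M$ and $\beta\in[1/8,2/5]$, so $(\log\theta)'\ge1/50$. At $\zeta=\zeta_0/2$ the variable $\zeta$ increases. At $\zeta=\zeta_0$,
$$
(\log\zeta)'\le M^{-2}-\tfrac2{25}+O(\zeta_0)<0 .
$$
Thus $\zeta$ remains in $[\zeta_0/2,\zeta_0]$, and $\theta$ reaches $\bar\theta$ in finite time. The decrease of $w$ is at most $(2/\zeta_0)\int\theta\,ds\le50/M$.

The total decrease of $w$ is at most $\Lambda(1)+3\delta+100/M+O(\zeta_0)$, including the initial delay. The parameters can be chosen to make this smaller than $W/W_0$. Since $|\dot w|\le\theta\le2\zeta_0$, they can also be chosen so that the acceleration is smaller than $\bar a$. The value $\bar\theta$ does not depend on the solution considered or on $t_1$.

The error dynamics are affine in $\dot v$, so on a finite interval their solutions depend continuously on $\dot v\in L^1$. We may therefore replace $\dot v_E$ by a smooth, nonnegative, compactly supported function that satisfies the same bounds and for which $\theta$ reaches $\theta_*:=\bar\theta/2$.

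**Step 4: conclusion.** For a vehicle at rest, Theorem 2 provides arbitrarily small initial errors with $\nu\to\nu_*$. Applying the maneuver proves (a).

For (b), build the flight inductively. Suppose that it is defined on $[0,T_j]$ and ends at rest. Theorem 2, applied to its extension by rest, provides an initial error of norm at most $1/j$ with $\nu\to\nu_*$. Remain at rest long enough, and for at least one time unit. Then perform the maneuver for this solution, and return smoothly to rest with $|\dot v|\le\bar a$. Call the final time $T_{j+1}$.

Later stages do not affect earlier times. On the resulting flight, each of these initial errors therefore reaches $\theta_*$. ∎
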